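# How Many Experts Are Enough? A Minimax Theory of Mixture-of-Experts for Mobile Edge Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge servers that learn from a stream of dissimilar tasks can be run as a mixture of experts (MoE). Existing guarantees for such systems assume separated task clusters, Gaussian samples and a feature that reveals the type of each task. We determine what is achievable without these assumptions, in arbitrarily high dimension. Suppose that $M$ experts serve $T$ convex Lipschitz tasks and compete with the best $N$ models in hindsight, where $M\ge N\ge2$. We prove that, up to logarithmic factors, the minimax regret grows in $T$ as

$$T^{1/(2-2^{-L})},\qquad L=\lfloor M/N\rfloor .$$

The exponents are $2/3,\ 4/7,\ 8/15,\dots$, and they change only when a full set of $N$ experts is added. The same law governs the generalization error under i.i.d. tasks. About $N\log_2\log T$ experts are necessary and sufficient to recover the single-model rate $\sqrt T$. The case $M=N$ answers a question of Bubeck, Rabani and Sellke. We also find the exact exponents for the squared error on realizable tasks and for servers that remain busy while training. For linear regression tasks with arbitrary features, we show that $N$ experts already attain a nearly optimal rate.

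## I. Introduction

The servers of a mobile edge computing (MEC) network receive learning tasks from many users, and these tasks need not share a good model. A server that trains on all of them keeps overwriting what it has learned. A mixture of experts (MoE) addresses this by keeping several models and sending each task to a suitable one. The operator must then decide how many experts to provide, and needs to know how quickly they can specialize.

Li and Duan [1], building on [2], studied these questions for overparameterized linear regression. They give a sufficient number of experts and an error bound for a particular gating network. They also find that further experts slow that network down. Their tasks form separated clusters, and each dataset consists of Gaussian samples together with a signal that identifies its cluster. It has remained open what any MoE can achieve without this structure, and what additional experts are worth.

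For one model, the distribution-free theory is well developed. Online gradient descent has regret $O(\sqrt T)$ in every dimension [3]. When all tasks share a solution, continual learning is a sequence of projections [4], [5], and its squared error under random task orders decays as $1/T$, up to logarithms [6], [7].

Less is known for several models. Efficient algorithms for mixed linear regression rely on distributional assumptions and use a number of samples that grows polynomially with the dimension $p$ (e.g., [8], [9]). The work closest to ours is that of Bubeck, Rabani and Sellke [10]. Their learner plays $N$ points, pays for the best one, and competes with the best $N$ fixed points. Discretization gives regret $O(\sqrt{NpT\log T})$ in this problem. They prove a dimension-free bound for linear losses and ask whether an almost dimension-free bound exists for general convex losses.

Two difficulties must be overcome.

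- *The experts must be chosen before the task is seen.* The best-expert loss is not convex, so competing hypotheses about the task types cannot be averaged. A detailed hypothesis gains a little on many tasks but can fail badly on a few.
- *Spare experts can insure against these failures.* An upper bound must decide which levels of detail to insure. A lower bound must defeat every allocation of the spare experts.

Our contributions are as follows.

- *The minimax exponent for every number of experts.* For all $M\ge N\ge2$, Theorem 1 determines the exponent of $T$ in the regret and in the generalization error. When $N$ divides $M$, the regret is $N(T/N)^{1/(2-2^{-M/N})}$ up to logarithms. Thus the dimension can be removed entirely from the problem of [10], and the resulting rate is $T^{2/3}$.
- *An algorithm for arbitrary task streams.* Sections III and IV attain this rate with no assumption on clusters, features or arrival order. The algorithm weighs training histories at many resolutions and learns which $\lfloor M/N\rfloor$ resolutions to deploy.
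- *Squared error, linear regression and busy servers.* On realizable tasks, the cumulative squared error has exponent $1/(L+1)$. For linear regression with arbitrary features, $N$ experts reach the within-cluster error level at rate $N/T$, up to logarithms in $p$ and $T$. Section V extends these results to training delays.

| Number of experts | Regret, convex tasks | Cumulative squared error, realizable tasks |
|---|---|---|
| $N\le M<2N$ | $T^{2/3}$ | $T^{1/2}$ |
| $2N\le M<3N$ | $T^{4/7}$ | $T^{1/3}$ |
| $3N\le M<4N$ | $T^{8/15}$ | $T^{1/4}$ |

These are statistical limits, and our algorithms are not computationally efficient. For $M=N$ and general convex tasks, vanishing regret is already known to be intractable [10].

Several ingredients have precedents. Enumerating the update times of a mistake-driven learner is due to [11]. Trees of exponential weights appear in [12], [13], and second-order corrections in [14], [15]. Our hard tasks use random subsets of an exponentially large code, as in [16]. The same sequence of exponents arises, for a different reason, in batched bandits [17]. Our regression bound combines the information-theoretic analysis of posterior sampling [18] with the von Neumann entropy, which is also used in online learning of quantum states [19].

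## II. System Model and Problem Setting

Let $\mathcal B$ be the Euclidean unit ball of $\mathbb R^p$. Throughout, $M\ge N\ge2$, $T\ge N$ and $L=\lfloor M/N\rfloor$. The letters $c$ and $C$ denote positive absolute constants.

### A. Continual Task Model

One task arrives in each slot $t\in[T]$. It is described by a loss function $f_t:\mathbb R^p\to\mathbb R$.

**Definition 1.** We consider three nested classes of task streams.

1. A stream is *convex* if every $f_t$ is convex and 1-Lipschitz.
2. A stream consists of *projection tasks* if $f_t=\operatorname{dist}(\cdot,\mathcal C_t)$ for closed convex sets $\mathcal C_t$. It is *$N$-realizable* if there are $N$ points of $\mathcal B$ such that each $\mathcal C_t$ contains one of them.
3. A stream of projection tasks is an *$(N,\rho)$-regression stream* if $\mathcal C_t=\{w:X_t^\top w=X_t^\top w_t\}$, where each ground truth $w_t\in\mathcal B$ is within $\rho$ of one of $N$ centers in $\mathcal B$. The feature matrices $X_t$ are arbitrary.

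For a projection task, $f_t(v)$ is the length of the smallest update that makes the model $v$ fit the task. The locality loss of [1] is built from this quantity. For regression with $s$ samples, the mean squared residual is at most $\|X_t\|^2f_t(v)^2/s$. Separable classification gives polyhedral sets $\mathcal C_t$ [5].

### B. Mixture-of-Experts Model

Each slot has three steps.

*Step 1:* Using the earlier tasks and private randomness, the operator loads a tuple $V_t\in\mathcal B^M$ of models onto the experts.

*Step 2:* Task $t$ arrives and is routed to the expert with the smallest loss. The system pays $f_t(V_t)$, where $f(V):=\min_{v\in V}f(v)$.

*Step 3:* The task becomes available for training.

The operator may store tasks and may change any expert in Step 1. It is never told the type of a task. Busy servers are introduced in Section V.

### C. Regret and Generalization Error

We use the power $a=1$ for convex streams and the power $a=2$ for $N$-realizable streams. The regret on a fixed stream is

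$$\mathbb E\sum_{t=1}^Tf_t(V_t)^a-\min_{W\in\mathcal B^N}\sum_{t=1}^Tf_t(W)^a. \tag{1}$$

If the tasks are i.i.d. and the operator outputs $V\in\mathcal B^M$ after $T$ of them, its excess generalization error on a fresh task $f$ is

$$\mathbb Ef(V)^a-\min_{W\in\mathcal B^N}\mathbb Ef(W)^a. \tag{2}$$

For $a=2$, the same $N$ points must realize all tasks in the support of the distribution, so the minima in (1) and (2) are zero. Both measures evaluate a model before it trains on the task. They differ from the measure in [1], which is the parameter error of the final models on past tasks.

Let $R_a^*$ and $G_a^*$ be the minimax values of (1) and (2), with a supremum over the dimension $p$. Outputting $V_t$ for a uniformly random $t$ gives

$$T\,G_a^*\le R_a^*. \tag{3}$$

## III. Training Process and Algorithm Design

We first reduce the possible experts to finite families whose sizes do not depend on $p$. We then combine the families across resolutions.

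### A. Sparse Training of Expert Models

A *schedule* $\sigma$ is a set of pairs $(t,n)\in[T]\times[N]$ with at most one pair for each $t$. Given a step size $\delta$, it trains $N$ models as follows. All models start at zero. After slot $t$, if $(t,n)\in\sigma$, model $n$ takes a subgradient step of size $\delta$ on $f_t$ and is projected onto $\mathcal B$. We use the subgradient of minimum norm.

Write $V_t(\sigma)$ for these models at the start of slot $t$. They depend only on earlier tasks. Let $\mathcal S(\delta)$ be the set of schedules with at most $N/\delta^2$ pairs, run with step size $\delta$. Then

$$\ln|\mathcal S(\delta)|\le N\Lambda/\delta^2,\qquad \Lambda:=\ln(NT+1). \tag{4}$$

**Lemma 1.** *For every convex stream, every $W\in\mathcal B^N$ and every $\delta>0$, there is $\sigma\in\mathcal S(\delta)$ such that $f_t(V_t(\sigma))\le f_t(W)+\delta$ in every slot that does not occur in $\sigma$.*

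The proof is in Appendix A. Exponential weights over one such family gives regret of order $T^{3/4}$, up to logarithms. To improve on this, we use the losses of coarse schedules to predict those of fine ones.

### B. Nested Weights over Schedules

Let $\mathcal S_1,\dots,\mathcal S_h$ be finite sets. A *path* is an element $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_h)$ of their product. In slot $t$, a rule chooses a distribution $P_t$ on paths. It then observes a loss function $z_t(\boldsymbol\sigma)$ and reference functions $y_{t,j}(\sigma_1,\dots,\sigma_{j-1})$ for $j\in[h]$.

**Lemma 2.** *Suppose that $|z_t-y_{t,j}|\le\omega_j$ on all paths, and let $\eta_j>0$ satisfy $\sum_j\eta_j\omega_j\le1/8$. There is a rule such that, for every path $\boldsymbol\sigma$,*

$$\sum_t\mathbb E_{P_t}z_t\le\sum_tz_t(\boldsymbol\sigma)+\sum_{j=1}^h\left[\frac{\ln|\mathcal S_j|}{\eta_j}+4\eta_j\sum_t\big(z_t(\boldsymbol\sigma)-y_{t,j}(\boldsymbol\sigma)\big)^2\right]. \tag{5}$$

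Appendix B defines the rule and proves the bound.

### C. Allocation of Experts to Resolutions

Set

$$J=\lceil\log_2T\rceil+1,\qquad\delta_j=2^{1-j},\qquad K_j=N/\delta_j^2,\qquad\mathcal S_j=\mathcal S(\delta_j).$$

Only $L$ schedules fit on the experts at once. A plan specifies their resolutions.

**Definition 2.** A *plan* $A$ is a sequence of integers $0=a_0<a_1<\dots<a_r\le J$ with $1\le r\le L$. Its *budget* is

$$B(A)=\max\Big\{\delta_{a_r}T,\ \max_{k\in[r]}\delta_{a_{k-1}}K_{a_k}\Big\}. \tag{6}$$

The first term is the cost of the finest resolution. The other terms describe insurance: the schedule of Lemma 1 at level $a_k$ fails at most $K_{a_k}$ times, and the preceding deployed level limits each failure to $\delta_{a_{k-1}}$.

Fix a plan and a path in $\mathcal S_1\times\dots\times\mathcal S_{a_r}$. Put $\ell_{t,0}=f_t(0)+1$ and $\ell_{t,j}=f_t(V_t(\sigma_j))$. Let $\operatorname{clip}(x,I)$ be the point of the interval $I$ nearest to $x$. Define

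$$z_t^0=\ell_{t,0},\qquad z_t^k=\operatorname{clip}\big(\ell_{t,a_k},[z_t^{k-1}-2\delta_{a_{k-1}},\,z_t^{k-1}]\big),\qquad z_t=z_t^r. \tag{7}$$

For $a_{k-1}<j\le a_k$, define

$$y_{t,j}=\operatorname{clip}\big(\ell_{t,j-1},[z_t^{k-1}-4\delta_{a_{k-1}},\,z_t^{k-1}]\big),\qquad\eta_j=\frac{K_j}{2048\,L\,B(A)}. \tag{8}$$

**Algorithm 1: Multi-resolution training and routing**

Keep one copy of the rule of Lemma 2 for each plan, and keep exponential weights over the plans. In each slot $t$:

1. Draw a plan $A$, and draw a path from its rule.
2. Load $V_t(\sigma_{a_1}),\dots,V_t(\sigma_{a_r})$ onto $rN\le M$ experts. Fill any other experts with copies.
3. Route task $t$ to the best expert.
4. Update the rule of every plan using (7) and (8).
5. Update the weight of every plan using the expectation of $\min_k\ell_{t,a_k}$ under that plan's distribution $P_t$.

## IV. Theoretical Guarantees for Learning Convergence

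Our first guarantee makes no assumption on how the tasks are related.

**Proposition 1 (Convex tasks).** *On every convex stream and in every dimension, Algorithm 1 has regret at most*

$$C\,L(\ln T)^2\,N\,(T/N)^{1/(2-2^{-L})}.$$

The proof is in Appendix C. The difficulty is that Lemma 1 is one-sided. A schedule may be much better than $W$ on some tasks, which inflates the quadratic term in (5). We show that whenever this effect is large, another plan deploys that schedule and gains enough to pay for it.

For realizable tasks, the resolutions can be learned independently.

**Proposition 2 (Realizable tasks).** *There is an algorithm that, on every $N$-realizable stream and in every dimension, satisfies*

$$\mathbb E\sum_tf_t(V_t)^2\le C\,L(\ln T)\,N\,(T/N)^{1/(L+1)}.$$

The proof is in Appendix D. When the solution sets are affine, spare experts are not needed unless the dimension is superpolynomial in $T$.

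**Proposition 3 (Linear regression tasks).** *There is an algorithm with exactly $N$ experts that, on every $(N,\rho)$-regression stream in $\mathbb R^p$, satisfies*

$$\frac1T\,\mathbb E\sum_tf_t(V_t)^2\le16\rho^2+C\,\frac{N\ln(p+1)(\ln T)^2}{T}.$$

The proof is in Appendix E. Thus the error falls to the order of the within-cluster spread without a feature signal, separation, Gaussian samples or random arrivals.

## V. Minimax Generalization Error and the Number of Experts

Define

$$Q_1=(T/N)^{1/(2-2^{-L})},\qquad Q_2=(T/N)^{1/(L+1)},\qquad\kappa=L+1-M/N.$$

Note that $1/N\le\kappa\le1$, and that $\kappa=1$ when $N$ divides $M$.

**Proposition 4 (Lower bounds).** *Let $a\in\{1,2\}$. For each bound below, there is a random $N$-realizable task distribution such that the bound holds for every rule that chooses $V\in\mathcal B^M$ after seeing at most $T$ i.i.d. tasks. Here $f$ is a fresh task.*

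1. *With polyhedral tasks in dimension $O(N+L^4(T/N)\ln N)$,*
$$\mathbb Ef(V)^a\ge\frac{c\,\kappa}{L^7\ln N}\cdot\frac{NQ_a}{T}.$$
2. *With hyperplane tasks in dimension $O(MT/N)$,*
$$\mathbb Ef(V)^a\ge\tfrac1{48}(N/T)^{a/2}.$$

The proof is in Appendix F. In the first construction, doing well requires $N$ experts at each of $L+1$ levels of detail, which is more than the operator has. The second bound shows that the rate in Proposition 3 is optimal up to logarithms.

We can now state the main result.

**Theorem 1.** *For all $M\ge N\ge2$, $T\ge N$ and $a\in\{1,2\}$,*

$$\frac{c\,\kappa}{(\ln T)^8}\,NQ_a\ \le\ T\,G_a^*\ \le\ R_a^*\ \le\ C(\ln T)^3\,NQ_a. \tag{9}$$

The proof is in Appendix G. The theorem has three consequences.

- *Dimension-free specialization is possible, at a slower rate than single-model learning.* For $M=N$, the minimax regret on convex tasks is $N^{1/3}T^{2/3}$ up to logarithms. The hard instances have polynomial dimension, so a bound of the form $\sqrt T\operatorname{polylog}(p,T)$ is impossible even for two experts. This settles the question of [10].
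- *Experts improve the exponent in sets of $N$.* Going from $N$ to $2N-1$ experts leaves the exponent of $T$ unchanged. One more expert lowers it from $2/3$ to $4/7$.
- *Few spare sets are needed.* Fix $N$. Regret $\sqrt T\operatorname{polylog}T$ on convex tasks requires, and is attained with, $(1+o(1))N\log_2\log T$ experts. Polylogarithmic cumulative squared error on realizable tasks requires, and is attained with, $\Theta(N\log T/\log\log T)$ experts.

Finally, we include server availability. A server chosen in slot $t$ is busy until slot $t+d$. A task can affect models only after its training ends, so the set of models on idle servers in slot $t$ may depend only on tasks $1,\dots,t-d$ and on private randomness.

**Corollary 1 (Busy servers).** *Suppose that the network has $M+d-1$ servers, that $d$ divides $T$, and that $T\ge dN$. The minimax regret lies between $d$ times the two outer expressions in (9), evaluated at horizon $T/d$. In particular, for convex tasks and $M=LN$ it is, up to logarithmic factors,*

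$$dN\Big(\frac T{dN}\Big)^{1/(2-2^{-L})}.$$

*On $(N,\rho)$-regression streams, $N+d-1$ servers attain average squared error at most $16\rho^2+C\,dN\ln(p+1)(\ln T)^2/T$.*

The proof is also in Appendix G.

## VI. Conclusions

We have determined the minimax exponents with which $M$ experts learn to match the best $N$ models on a stream of convex tasks. The exponents depend only on $\lfloor M/N\rfloor$. They are the same for adversarial and i.i.d. arrivals, and they extend to servers with training delays. For linear regression tasks, $N$ idle experts are already nearly optimal in polynomial dimension. The exact logarithmic factors remain open, as do the rates achievable with limited computation or memory.

## Appendix

We use two standard bounds for exponential weights over $k$ options [21, Ch. 2].

- If the losses in each slot lie in an interval of length 2, the expected regret is at most $\sqrt{2T\ln k}$.
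- If the losses are binary and each mistake halves an option's weight, the expected number of mistakes is at most $2(m^*+\ln k)$, where $m^*$ is the number made by the best option.

### A. Proof of Lemma 1

Write $W=(w_1,\dots,w_N)$, and build the schedule slot by slot. In slot $t$, choose $n$ with $f_t(w_n)=f_t(W)$, and let $v_n$ be the current model $n$. Include $(t,n)$ exactly when $f_t(v_n)>f_t(w_n)+\delta$. The required inequality then holds in all other slots.

In an included slot, the subgradient $\nabla$ satisfies $\|\nabla\|\le1$ and $\langle\nabla,v_n-w_n\rangle>\delta$. The updated model therefore satisfies

$$\|v_n'-w_n\|^2\le\|v_n-\delta\nabla-w_n\|^2\le\|v_n-w_n\|^2-\delta^2.$$

The initial squared distance is at most 1, so each model is updated at most $1/\delta^2$ times. ∎

### B. Proof of Lemma 2

View the prefixes of paths as the nodes of a tree. For $0\le j\le h$, set

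$$Y_{t,j}=z_t+4\sum_{i\le j}\eta_i(z_t-y_{t,i})^2.$$

At a leaf, put $\lambda_t=Y_{t,h}$. At a node $u$ of depth $j-1$, with children $u\sigma$ for $\sigma\in\mathcal S_j$, put

$$P_t(\sigma\mid u)\propto\exp\Big(-\eta_j\sum_{\tau<t}\lambda_\tau(u\sigma)\Big),\qquad\lambda_t(u)=-\frac1{\eta_j}\ln\sum_\sigma P_t(\sigma\mid u)e^{-\eta_j\lambda_t(u\sigma)}.$$

These conditional probabilities define $P_t$. The normalizing constants telescope, so for every child,

$$\sum_t\lambda_t(u)\le\sum_t\lambda_t(u\sigma)+\frac{\ln|\mathcal S_j|}{\eta_j}.$$

Applying this along $\boldsymbol\sigma$ bounds $\sum_t\lambda_t(\mathrm{root})$ by the right side of (5).

It remains to show that $\lambda_t(\mathrm{root})\ge\mathbb E_{P_t}z_t$. Drop the index $t$. We prove by backward induction that $\lambda(u)\ge\mathbb E[Y_j\mid u]$ for every node $u$ of depth $j$. This holds at the leaves.

Let $u$ have depth $j-1$. The references $y_1,\dots,y_j$ are constant below $u$. Hence $Y_{j-1}=\psi(z)$, where

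$$\psi(x)=x+4\sum_{i<j}\eta_i(x-y_i)^2.$$

Let $I$ be the smallest interval containing the values of $z$ below $u$. On $I$ we have $|\psi'|\le1+8\sum_i\eta_i\omega_i\le2$.

Put $y=\operatorname{clip}(y_j,I)$ and $X=\psi(z)-\psi(y)$. Then $|X|\le2|z-y_j|$, and therefore

$$Y_j\ge\psi(y)+X+\eta_jX^2,\qquad|\eta_jX|\le1/4.$$

Use the induction hypothesis, Jensen's inequality, and the bound $e^{-x-x^2}\le1-x$ for $|x|\le1/2$. This gives

$$e^{-\eta_j\lambda(u)}\le\mathbb E[e^{-\eta_jY_j}\mid u]\le e^{-\eta_j\psi(y)}\big(1-\eta_j\mathbb E[X\mid u]\big)\le e^{-\eta_j\mathbb E[Y_{j-1}\mid u]}.$$

The induction is complete, and $Y_0=z$. ∎

### C. Proof of Proposition 1

*Step 1: Lemma 2 applies to every plan.* Write $B=B(A)$ and $\theta=1/(2048L)$. Let $a_{k-1}<j\le a_k$. The reference $y_{t,j}$ depends only on $\sigma_1,\dots,\sigma_{j-1}$. Since $\sum_{i\ge k}2\delta_{a_{i-1}}\le4\delta_{a_{k-1}}$, the interval in (8) contains $z_t$. Thus

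$$|z_t-y_{t,j}|\le\min\{4\delta_{a_{k-1}},\,|z_t-\ell_{t,j-1}|\}. \tag{10}$$

By (6),

$$\eta_j\delta_{a_{k-1}}\le\theta\,4^{j-a_k}. \tag{11}$$

With $\omega_j=4\delta_{a_{k-1}}$, we get $\sum_j\eta_j\omega_j\le16\theta L/3<1/8$, as required.

Moreover, $z_t^k\ge\min\{z_t^{k-1},\ell_{t,a_k}\}$ and $\ell_{t,a_1}\le\ell_{t,0}$. Hence the deployed loss $\min_k\ell_{t,a_k}$ is at most $z_t$.

*Step 2: Choice of a plan for the analysis.* Fix the stream and an optimal $W$, and put $g_t=f_t(W)$. For each $j\in[J]$, let $\sigma_j$ be the schedule given by Lemma 1, and let $E_j$ be its set of slots. All quantities below are evaluated at these schedules. With $E_0=\emptyset$,

$$|E_j|\le K_j,\qquad\ell_{t,j}\le g_t+\delta_j\quad\text{for }t\notin E_j.$$

This includes $j=0$, because $0\le\ell_{t,0}-g_t\le2$. Define

$$\Gamma_{j,i}=\sum_t\min\{(g_t-\ell_{t,j})_+,\delta_i\},\qquad\Gamma(A)=\max_{k\in[r]}\Gamma_{a_k,a_{k-1}}.$$

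Put $H=10^4LJ\Lambda$, and let $A$ minimize $HB(A)-\Gamma(A)$ over all plans. We claim that for $a_{k-1}<j\le a_k$,

$$\Gamma_{j-1,a_{k-1}}\le\Gamma(A)+2^{a_k-j+1}HB. \tag{12}$$

Suppose first that $j-1=a_{k-1}$. If $k=1$, the left side is zero. If $k>1$, it is at most $\Gamma_{a_{k-1},a_{k-2}}\le\Gamma(A)$.

Otherwise, let $A'$ be the plan obtained by replacing $a_k$ with $j-1$. Then $\Gamma(A')\ge\Gamma_{j-1,a_{k-1}}$ and $B(A')\le2^{a_k-j+1}B$. Minimality of $A$ gives $\Gamma(A')\le\Gamma(A)+HB(A')$, which proves (12).

*Step 3: The loss of the chosen path.* Put

$$x_t^k=\sum_{i\le k}\delta_{a_{i-1}}\mathbf 1\{t\in E_{a_i}\},\qquad\beta_t=\delta_{a_r}+x_t^r.$$

By (6), $\sum_t\beta_t\le(L+1)B$. We show by induction that

$$z_t^k-g_t\le\delta_{a_k}+x_t^k. \tag{13}$$

The case $k=0$ holds. Given the case $k-1$, definition (7) yields

$$z_t^k-g_t\le\max\{\ell_{t,a_k}-g_t,\ x_t^{k-1}-\delta_{a_{k-1}}\}. \tag{14}$$

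If $t\notin E_{a_k}$, this gives (13). If $t\in E_{a_k}$, then $z_t^k\le z_t^{k-1}\le g_t+x_t^k$, which also gives (13).

Define the slack $s_t=\beta_t-(z_t-g_t)$, and put $Z=\sum_ts_t$. By (13), $s_t\ge0$. If $\ell_{t,a_k}<g_t$, then (14) and $z_t\le z_t^k$ give $s_t\ge\min\{g_t-\ell_{t,a_k},\delta_{a_{k-1}}\}$. Consequently,

$$Z\ge\Gamma(A),\qquad\sum_t(z_t-g_t)\le(L+1)B-Z,\qquad|z_t-g_t|\le\beta_t+s_t. \tag{15}$$

*Step 4: The quadratic terms.* Fix $a_{k-1}<j\le a_k$, and write $\bar\delta=\delta_{a_{k-1}}$. By (10) and (15), $|z_t-y_{t,j}|\le\delta_{j-1}+u_t$, where

$$u_t=\beta_t+s_t+4\min\{(g_t-\ell_{t,j-1})_+,\bar\delta\}+4\bar\delta\,\mathbf 1\{t\in E_{j-1}\}.$$

The quantity $(|z_t-y_{t,j}|-\delta_{j-1})_+$ is at most both $u_t$ and $4\bar\delta$. Hence

$$(z_t-y_{t,j})^2\le2\delta_{j-1}^2+8\bar\delta u_t.$$

By (6), (12) and (15),

$$\sum_tu_t\le(L+5)B+5Z+8\cdot2^{a_k-j}HB.$$

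Also, $B^2\ge\delta_{a_r}T\cdot\delta_{a_{r-1}}K_{a_r}\ge2NT$. It follows that $8\eta_j\delta_{j-1}^2T=32\theta NT/B\le16\theta B$. Using (11) and summing the geometric series in each of the at most $L$ blocks, we obtain

$$\begin{aligned}\sum_j4\eta_j\sum_t(z_t-y_{t,j})^2&\le16\theta JB+32\theta L\Big[\tfrac43\big((L+5)B+5Z\big)+16HB\Big]\\&\le JB+LB+\frac Z2+\frac{HB}4.\end{aligned} \tag{16}$$

*Step 5: Conclusion.* By (4), the terms $\ln|\mathcal S_j|/\eta_j$ sum to at most $2048LJ\Lambda B$. Substitute this, (15) and (16) into (5). The regret of plan $A$ is at most

$$(2L+1+J+2048LJ\Lambda)B+\frac{HB}4-\frac Z2\le\frac{HB(A)-\Gamma(A)}2\le\frac H2\min_{A'}B(A').$$

It remains to exhibit a plan with a small budget. Let $Q=(T/N)^{1/(2-2^{-L})}$ and $\epsilon_k=Q^{-1+2^{-k}}$ for $0\le k\le L$. Then

$$\epsilon_0=1,\qquad\epsilon_{k-1}/\epsilon_k^2=Q,\qquad T\epsilon_L=NQ.$$

For $k\ge1$, let $a_k$ be the least $j$ with $\delta_j\le\epsilon_k$. Since $1/T\le\epsilon_k\le1$, we have $1\le a_k\le J$ and $\delta_{a_k}>\epsilon_k/2$. After repeated indices are deleted, this is a plan with budget at most $8NQ$.

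There are at most $2^J$ plans, so choosing among them adds at most $\sqrt{2TJ}$. The total regret is at most $4HNQ+\sqrt{2TJ}$. This proves the claim, since $NQ\ge\sqrt T$ and $J,\Lambda=O(\ln T)$. ∎

### D. Proof of Proposition 2

Let $Q=(T/N)^{1/(L+1)}$ and $\epsilon_k=Q^{-k/2}$. For each $k\in[L]$, run exponential weights over $\mathcal S(\epsilon_k)$, counting a mistake when $f_t(V_t(\sigma))>\epsilon_k$. In each slot, deploy one sampled schedule from each level.

By Lemma 1, some schedule at level $k$ makes at most $N/\epsilon_k^2$ mistakes. By (4), the sampled schedules at that level make at most $4N\Lambda/\epsilon_k^2$ mistakes in expectation.

In a given slot, let $k$ be the largest level without a mistake, with $k=0$ if there is none. The loss is always at most 2, so its square is at most $4\epsilon_k^2$. Either $k=L$, or level $k+1$ makes a mistake. The expected total is therefore at most

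$$4T\epsilon_L^2+\sum_{k=1}^L4\epsilon_{k-1}^2\cdot\frac{4N\Lambda}{\epsilon_k^2}=(4+16L\Lambda)NQ.\qquad∎$$

### E. Proof of Proposition 3

*Step 1: Reduction to a prior.* Restrict the models to a finite $1/(4T)$-net of $\mathcal B$. Since $0\le f_t\le2$ on $\mathcal B$, rounding changes the cumulative squared loss by at most 1.

A policy maps each history to a distribution on $N$-tuples from the net. The policies form a compact convex set in the product topology. The expected loss on any fixed stream is a continuous affine function of the policy.

Fan's minimax theorem [22] allows a minimum over a compact convex set to be exchanged with a supremum over a convex set, provided the payoff is continuous and convex in the first argument and concave in the second. It therefore suffices to bound the loss of some policy under each finitely supported prior on $(N,\rho)$-regression streams.

Fix such a prior, and attach a valid tuple $W$ of centers to each stream in its support. In slot $t$, draw $V_t$ independently from the posterior of $W$ given $\mathcal C_1,\dots,\mathcal C_{t-1}$.

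*Step 2: A projector that detects large loss.* For $w\in\mathcal B$, put $\psi(w)=(w,1)/\sqrt{1+\|w\|^2}$. For a task set $\mathcal C$, let $\Pi$ be the orthogonal projector onto the complement of $\operatorname{span}\{(w',1):w'\in\mathcal C\}$. Put $q(w)=\|\Pi\psi(w)\|^2$. Then

$$\tfrac14\operatorname{dist}(w,\mathcal C)^2\le q(w)\le\operatorname{dist}(w,\mathcal C)^2. \tag{17}$$

The upper bound holds because $\Pi(w,1)=\Pi(w-w',0)$ for all $w'\in\mathcal C$. For the lower bound, write $\operatorname{dist}(w,\mathcal C)=\|P(w-w_0)\|$, where $w_0\in\mathcal C\cap\mathcal B$ and $P$ is an orthogonal projector. The matrix $[P,\,-Pw_0]$ has norm at most $\sqrt2$ and vanishes on $\ker\Pi$. Thus $\operatorname{dist}(w,\mathcal C)\le\sqrt2\|\Pi(w,1)\|\le2\sqrt{q(w)}$.

Fix $x\in(0,4]$ with $x\ge16\rho^2$, and put $k=\lceil48\ln(2T)/x\rceil$. On $(\mathbb R^{p+1})^{\otimes k}$, let $F$ be the sum of all tensor products of $\Pi$ and $I-\Pi$ that have at least $kx/8$ factors equal to $\Pi$. This is an orthogonal projector. Define

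$$E_{\mathcal C}=F^{\otimes N},\qquad\Psi(V)=\bigotimes_{n=1}^N\psi(v_n)^{\otimes k}.$$

Then

$$\langle\Psi(V),E_{\mathcal C}\Psi(V)\rangle=\prod_{n=1}^N\Pr\{\operatorname{Bin}(k,q(v_n))\ge kx/8\}. \tag{18}$$

Write $f=\operatorname{dist}(\cdot,\mathcal C)$. By (17) and Chernoff's bounds:

- If $f(V)^2\ge x$, every factor is at least $1-e^{-kx/32}\ge1-1/(2T)$. Since $N\le T$, (18) is at least $1/2$.
- If $f(V)\le\rho$, some $q(v_n)$ is at most $x/16$. Hence (18) is at most $e^{-kx/48}\le1/(2T)$.

*Step 3: An entropy potential.* Let $\Phi_t=\mathbb E[\Psi(W)\Psi(W)^\top\mid\mathcal C_1,\dots,\mathcal C_t]$. These matrices are positive semidefinite, have trace one, and form a martingale. Write

$$S(\Phi)=-\operatorname{tr}\Phi\ln\Phi,\qquad D(\Phi\|\Phi')=\operatorname{tr}\Phi(\ln\Phi-\ln\Phi').$$

The martingale property gives

$$\sum_t\mathbb ED(\Phi_t\|\Phi_{t-1})=S(\Phi_0)-\mathbb ES(\Phi_T)\le Nk\ln(p+1). \tag{19}$$

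Put $\pi_t=\operatorname{tr}(E_{\mathcal C_t}\Phi_{t-1})$ and $\pi_t'=\operatorname{tr}(E_{\mathcal C_t}\Phi_t)$. Relative entropy does not increase under a measurement [23]. Thus $D(\Phi_t\|\Phi_{t-1})$ is at least the divergence of $\operatorname{Bernoulli}(\pi_t')$ from $\operatorname{Bernoulli}(\pi_t)$. The variational formula for the latter yields

$$D(\Phi_t\|\Phi_{t-1})\ge-\pi_t'-\ln(1-\pi_t+\pi_t/e)\ge\pi_t/2-\pi_t'.$$

We always have $f_t(W)\le\rho$, so $\pi_t'\le1/(2T)$. Given the past, $V_t$ has the posterior law of $W$ and is independent of $\mathcal C_t$. Hence $\mathbb E\pi_t\ge\frac12\Pr\{f_t(V_t)^2\ge x\}$. By (19),

$$\sum_t\Pr\{f_t(V_t)^2\ge x\}\le4Nk\ln(p+1)+2\le\frac{400N\ln(p+1)\ln(2T)}x.$$

The policy does not depend on $x$, so we may integrate over $x\in[0,4]$. Below $\max\{16\rho^2,1/T\}$ we use the trivial bound $T$. The result is

$$\mathbb E\sum_tf_t(V_t)^2\le16\rho^2T+1+400N\ln(p+1)\ln(2T)\ln(4T).\qquad∎$$

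### F. Proof of Proposition 4

**Part 1.**

*Step 1: Parameters and codes.* For $0\le j\le L+1$, put $\mu_j=Q_1^{2-2^{1-j}}$ if $a=1$, and $\mu_j=Q_2^j$ if $a=2$. In both cases,

$$1=\mu_0\le\dots\le\mu_{L+1}=T/N,\qquad\mu_{j+1}\mu_j^{-a/2}=Q_a. \tag{20}$$

Set

$$\beta=\frac1{\sqrt{L+2}},\qquad r=\frac1{12\sqrt{L+1}},\qquad\theta=\frac{r^4}4,\qquad h_k=18\mu_k\log_2(4NL).$$

Let $m_k=\lceil D\mu_k\rceil$, where $D=Cr^{-4}\ln(1/\theta)\log_2(4NL)=O(L^3\ln N)$.

Divide the $N$ types into $G=\lfloor N/2\rfloor$ groups of sizes $b_g\in\{2,3\}$. Let $\Omega_g\subset\mathbb C$ be the set of $b_g$-th roots of unity. For each $g$ and $0\le k\le L$, there is a code $U_{g,k}\subset m_k^{-1/2}\Omega_g^{m_k}$ with

$$|U_{g,k}|=\lceil\theta^{-2h_k}\rceil,\qquad|\langle u,u'\rangle|\le r^2/8\quad\text{for }u\ne u'.$$

Indeed, by Hoeffding's inequality, two random words violate the second condition with probability at most $4e^{-m_kr^4/256}$. A union bound over pairs succeeds when the constant in $D$ is large enough.

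For any unit vector $x$,

$$\text{at most }8/r^2\text{ words }u\in U_{g,k}\text{ satisfy }|\langle u,x\rangle|\ge r/2. \tag{21}$$

To see this, suppose there are $\nu$ such words. The largest eigenvalue of their Gram matrix is at least $\nu r^2/4$ and at most $1+\nu r^2/8$.

*Step 2: The task distribution.* Identify $\mathbb C$ with $\mathbb R^2$, and write a model as

$$(z,x_0,\dots,x_L)\in\mathbb R^G\times\mathbb C^{m_0}\times\dots\times\mathbb C^{m_L}.$$

The dimension is as claimed. Draw hidden words $u_{g,k}\in U_{g,k}$ independently and uniformly. The $N$ ground truths are the unit vectors

$$\beta\,(e_g,\ \zeta u_{g,0},\ \dots,\ \zeta u_{g,L}),\qquad g\in[G],\ \zeta\in\Omega_g.$$

A task has level $j\in\{0,\dots,L\}$ with probability $q_j=N\mu_{j+1}/((L+1)T)$. With the remaining probability its loss is identically zero.

To generate a task of level $j$, draw $g\in[G]$, $i\in[m_j]$ and $\xi\in\Omega_g$ uniformly. For each $k>j$, draw a set $S_k\subset U_{g,k}$ that contains $u_{g,k}$ and contains every other word independently with probability $\theta$. The solution set is the polyhedron

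$$\mathcal C=\Big\{z=\beta e_g,\quad x_{j,i}=\Delta_j\xi,\quad x_k\in\beta\operatorname{conv}(\Omega_gS_k)\ \text{ for all }k>j\Big\},\qquad\Delta_j=\frac\beta{\sqrt{m_j}}.$$

It contains the ground truth of group $g$ for which $\zeta\sqrt{m_j}\,(u_{g,j})_i=\xi$. Hence the distribution is $N$-realizable. We reveal $j,g,i,\xi$ and the sets $S_k$ of every past task to the learner.

*Step 3: The hidden words remain uncertain.* The likelihood of a set $S_k$ is the same for all words in it and is zero for all others. Thus, for $k\ge1$, the posterior of $u_{g,k}$ is uniform on the intersection $I_{g,k}$ of the sets observed for $(g,k)$. If none has been observed, $I_{g,k}=U_{g,k}$.

The number $\nu$ of these sets is binomial with mean at most $(T/G)\sum_{j<k}q_j\le3\mu_k$. Since $h_k$ is at least six times this mean, Chernoff's bound gives $\Pr\{\nu>h_k\}\le2^{-h_k}$.

Given $\nu$, the size of $I_{g,k}$ is distributed as $1+\operatorname{Bin}(|U_{g,k}|-1,\theta^\nu)$. Its reciprocal has mean at most $1/(|U_{g,k}|\theta^\nu)$. For $\nu\le h_k$, Markov's inequality gives

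$$\Pr\{|I_{g,k}|<1/\theta\mid\nu\}\le\theta^{h_k-1}\le2^{-h_k}.$$

There are at most $NL/2$ pairs $(g,k)$ with $k\ge1$, and $2^{-h_k}\le1/(4NL)$. So, with probability at least $3/4$, all the intersections have at least $1/\theta$ words.

Fix such a history and the learner's output $V$. In a fresh task of group $g$ and level $j<k$, any specified word belongs to $S_k$ with conditional probability at most $2\theta$.

*Step 4: Some level has too few experts.* Assign an expert to group $g$ if $\|z-\beta e_g\|<\beta/2$. Each expert is assigned to at most one group. Its *height* is the largest $k\in[L]$ with $\|x_k\|\ge r\beta$, or zero if there is no such $k$.

Call group $g$ *short* if it has fewer than $b_g(L+1)$ experts. The sizes $b_g$ of the other groups sum to at most $M/(L+1)$. The sizes of the short groups therefore sum to at least $\kappa N/(L+1)$. It follows that at least a fraction $2\kappa/(3(L+1))$ of the groups are short.

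In a short group $g$, some height $j$ has at most $b_g-1$ experts. Consider a fresh task of this group and level. Say that an expert *serves* it if its distance to $\mathcal C$ is less than $r\Delta_j/2$. Experts outside the group cannot serve it. The group has at most $3(L+1)$ experts, which fall into three cases.

- *Height $j$.* For each $i$, an expert is within $\Delta_j/2$ of at most one value $\Delta_j\xi$. Together these experts serve with probability at most $(b_g-1)/b_g\le2/3$.
- *Height below $j$.* Serving requires $|x_{j,i}|>\Delta_j/2$. Since $\|x_j\|<r\beta$, this holds for at most a fraction $4r^2$ of the indices. The total probability is at most $12(L+1)r^2=1/12$.
- *Height $k>j$.* Put $\hat x=x_k/\|x_k\|$. If every $u\in S_k$ has $|\langle u,\hat x\rangle|<r/2$, projecting onto $\hat x$ shows that $x_k$ is at distance at least $r\beta/2$ from $\beta\operatorname{conv}(\Omega_gS_k)$. The expert then does not serve. By (21) and Step 3, the total probability of serving is at most $3(L+1)\cdot(8/r^2)\cdot2\theta=1/12$.

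With probability at least $1/6$, no expert serves the task. Using $m_j\le2D\mu_j$ and (20), we conclude that

$$\mathbb Ef(V)^a\ge\frac34\cdot\frac{2\kappa}{3(L+1)}\cdot\frac16\,\min_jq_j\Big(\frac{r\Delta_j}2\Big)^a\ge\frac{\kappa}{12(L+1)^2}\cdot\frac{r^2\beta^2}{8D}\cdot\frac{NQ_a}T.$$

This proves Part 1.

**Part 2.** Let $K=N\lceil2T/N\rceil$, so that $2T\le K\le3T$. Put $\Delta=\sqrt{N/K}$ and $p=\lceil3T+24MT/N\rceil$. Draw a uniformly random orthonormal family $u_1,\dots,u_K$ in $\mathbb R^p$. A task is the hyperplane $\{w:\langle u_i,w\rangle=\Delta\}$, with $i$ uniform.

Split $[K]$ into $N$ equal blocks. The vector $\Delta\sum_iu_i$, with the sum taken over one block, has norm one and solves all tasks of that block. Thus the distribution is $N$-realizable.

A fresh index is unseen with probability at least $1/2$. Given the past, its vector is then uniform on the unit sphere of a subspace of dimension at least $p-T\ge8M/\Delta^2$. By Chebyshev's inequality, each expert $v$ satisfies $|\langle u_i,v\rangle|\ge\Delta/2$ with probability at most $1/(2M)$. Hence

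$$\mathbb Ef(V)^a\ge\tfrac14(\Delta/2)^a\ge\tfrac1{48}(N/T)^{a/2}.\qquad∎$$

### G. Proofs of Theorem 1 and Corollary 1

*Theorem 1.* The middle inequality is (3). For $L\le\log_2T$, the outer inequalities follow from Propositions 1 and 2 and Part 1 of Proposition 4.

For any $L\ge\log_2T$, we have

$$\sqrt{T/N}\le Q_1\le2\sqrt{T/N},\qquad1\le Q_2\le2.$$

In this range, Part 2 of Proposition 4 gives the lower bound. Propositions 1 and 2, run with only $N\lceil\log_2T\rceil$ experts, give the upper bound. ∎

*Corollary 1.* At least $M$ servers are idle in every slot, and exactly $M$ are idle from slot $d$ onward.

For the upper bounds, follow [20] and run a separate copy of the algorithm on each residue class of slots modulo $d$. Each copy has horizon $T/d$ and receives its previous task before it acts again. The regret against a common $W$ is at most the sum of the $d$ regrets. The same argument applies to Proposition 3.

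For the lower bound, draw $T/d$ tasks from the distribution in Proposition 4 at horizon $T/d$, and repeat each for $d$ consecutive slots. Within a block, the idle models depend only on earlier blocks. Proposition 4 therefore applies in every slot after the first block. These slots make up at least half of the horizon, because $T/d\ge2$. ∎

## References

[1] H. Li and L. Duan, "Theory of mixture-of-experts for mobile edge computing," *IEEE INFOCOM*, 2025. arXiv:2412.15690.

[2] H. Li, S. Lin, L. Duan, Y. Liang, and N. B. Shroff, "Theory on mixture-of-experts in continual learning," *ICLR*, 2025. arXiv:2406.16437.

[3] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[4] I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry, "How catastrophic can catastrophic forgetting be in linear regression?" *COLT*, 2022.

[5] I. Evron et al., "Continual learning in linear classification on separable data," *ICML*, 2023.

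[6] M. Dereziński and X. Dong, "How AI settled the complexity of the oldest SGD algorithm," arXiv:2606.29593.

[7] M. Schliserman and T. Koren, "Near-optimal last-iterate convergence of SGD in the smooth interpolation regime," arXiv:2610.25469.

[8] W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh, "Meta-learning for mixed linear regression," *ICML*, 2020.

[9] Y. Cao, H. Qi, and H. Wang, "Learning mixtures of linear regressions in polynomial time," arXiv:2612.50967.

[10] S. Bubeck, Y. Rabani, and M. Sellke, "Online multiserver convex chasing and optimization," *SODA*, 2021.

[11] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," *COLT*, 2009.

[12] P. Gaillard and S. Gerchinovitz, "A chaining algorithm for online nonparametric regression," *COLT*, 2015.

[13] N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz, "Algorithmic chaining and the role of partial feedback in online nonparametric learning," *COLT*, 2017.

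[14] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Machine Learning*, vol. 66, 2007.

[15] J. Steinhardt and P. Liang, "Adaptivity and optimism: An improved exponentiated gradient algorithm," *ICML*, 2014.

[16] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," *NeurIPS*, 2016.

[17] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, "Batched bandit problems," *Annals of Statistics*, vol. 44, 2016.

[18] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *JMLR*, vol. 17, 2016.

[19] S. Aaronson, X. Chen, E. Hazan, S. Kale, and A. Nayak, "Online learning of quantum states," *NeurIPS*, 2018.

[20] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Transactions on Information Theory*, vol. 48, 2002.

[21] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

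[22] K. Fan, "Minimax theorems," *Proceedings of the National Academy of Sciences*, vol. 39, 1953.

[23] G. Lindblad, "Completely positive maps and entropy inequalities," *Communications in Mathematical Physics*, vol. 40, 1975.
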